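# Non-Blockingness Verification From a Given Basis Reachability Graph: One, Two and Three Implicit Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many conflicting or increasing transitions can be left implicit when non-blockingness is to be verified efficiently from a basis reachability graph (BRG). The conflict-increase BRGs of Gu, Ma, Li and Giua allow none. We consider bounded Petri nets whose final markings are defined by one linear constraint. The BRG is part of the input, and numbers are written in binary. If no implicit transition is increasing, the problem is polynomial with one conflicting implicit transition, DP-complete with two, and PSPACE-complete with three or more. The last lower bound holds for deadlock-free nets with only three implicit transitions in all. With one increasing implicit transition the problem is NP-hard, even for conflict-free nets. Allowing one conflict can make the graph exponentially smaller than every conflict-increase BRG and every minimax-BRG of the plant.

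## I. Introduction

A discrete event system is *non-blocking* if it can reach a final state from every reachable state. In a Petri net, checking this on the reachability graph is often impractical. A *basis reachability graph* (BRG) [3], [4] stores fewer markings. It splits the transitions into explicit and implicit ones, and fires implicit transitions only when an explicit one needs them.

A BRG describes the whole reachability set, but its arcs need not reveal blocking. Gu, Ma, Li and Giua proposed two remedies. The *minimax-BRG* [2] enlarges the graph by also following maximal implicit firings. The *conflict-increase BRG* (CI-BRG) [1] keeps the ordinary construction and restricts the partition: no implicit transition may be in structural conflict or increase the linear form that defines the final markings. Both remedies can cost many nodes. It is therefore natural to ask how far the two restrictions can be relaxed.

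The PSPACE lower bounds for safe nets [6] and modular automata [7] do not answer this question. Their inputs contain no BRG, so they leave open the possibility that the difficulty lies in building it. We are not aware of a published lower bound for non-blockingness with the BRG supplied.

Let NB(κ, λ) be the verification problem in which the BRG is supplied, at most κ implicit transitions are conflicting, and at most λ are increasing. The setting of [1] is NB(0, 0). For bounded nets, one linear constraint and binary numbers, we prove the following.

| Problem | Complexity | Result |
|---|---|---|
| NB(1, 0) | polynomial time | Theorem 1 |
| NB(2, 0) | DP-complete | Theorems 2 and 4 |
| NB(0, 1) | NP-hard | Theorem 3 |
| NB(κ, λ), κ ≥ 3 | PSPACE-complete | Theorem 5 |

Thus, unless P = NP, polynomial-time verification tolerates exactly one conflicting implicit transition and no increasing one.

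Several ingredients have precedents. Our saturated markings extend the i-maximal markings of [1]. Encoding assignments by prime residues goes back to [8], and Proposition 5 is close to the NP-hardness of optimization over mixing sets [9]. Carrying out a PSPACE computation by a long scan with little memory is an idea of [10], applied to counters in [11]. Reachability for one bounded counter with exact binary updates is PSPACE-complete [12]. The additional difficulty here is that the counter must be invisible in the BRG. We store it in firings of implicit transitions, although these may occur at any time.

## II. Preliminaries

### A. Petri nets

Let $N=(P,T,Pre,Post)$ be a Petri net with incidence matrix $C=Post-Pre$. A transition $t$ is enabled at $M\in\mathbb N^P$ if $M\ge Pre(\cdot,t)$, and firing it gives $M+C(\cdot,t)$. We write markings as sums of places and transitions as $t:Pre(\cdot,t)\to Post(\cdot,t)$. All intervals are intervals of integers.

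A *plant* is a triple $G=(N,M_0,\mathcal F)$, where $\mathcal F=\{M\mid \mathbf w^TM\le k\}$ with $\mathbf w\in\mathbb Z^P$ and $k\in\mathbb Z$. It is *bounded* if finitely many markings are reachable from $M_0$. A marking is *non-blocking* if it can reach $\mathcal F$. The plant is non-blocking if all its reachable markings are.

As in [1], a transition $t$ is *conflicting* if it shares an input place with another transition of $T$. It is *increasing* if $\mathbf w^TC(\cdot,t)>0$.

### B. Basis markings and basis reachability graphs

A *basis partition* divides $T$ into explicit transitions $T_E$ and implicit transitions $T_I$, where $T_I$ induces an acyclic subnet. Let $C_I$ be the incidence matrix of this subnet. Fix a topological order of $T_I$, so that the implicit producers of each place precede its implicit consumers. We assume that every implicit transition has an input place. In a bounded net, any other transition is isolated and can be deleted.

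A vector $y\in\mathbb N^{T_I}$ is *feasible* at $M$ if $M+C_Iy\ge0$. It is an *explanation* of $t\in T_E$ at $M$ if $M+C_Iy\ge Pre(\cdot,t)$. The *implicit reach* of $M$ is
$$R_I(M)=\{M+C_Iy\mid y\text{ is feasible at }M\}.$$

The BRG $\mathcal B$ is generated from the node $M_0$ as follows. For each node $q$, each $t\in T_E$ and each componentwise minimal explanation $e$ of $t$ at $q$, it has an arc $(q,(t,e),q')$ to the node $q'=q+C_Ie+C(\cdot,t)$. Its nodes are the *basis markings*.

**Proposition 1** ([4], [5]).

1. If $y$ is feasible at $M$, then firing each $t\in T_I$ exactly $y(t)$ times, in topological order, is possible from $M$.
2. The reachability set is the union of $R_I(q)$ over all basis markings $q$.

Part 1 holds because each place receives all its tokens before it loses any. For an input place $p$ of $t$, feasibility also gives $y(t)\le M(p)+\sum_sPost(p,s)y(s)$. Induction along the order yields a bound of polynomial bit length on all vectors feasible at $M$. All binary searches below use this bound.

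### C. Problem statement

**Definition 1.** An instance of NB(κ, λ) consists of a bounded plant $G$, a basis partition with at most κ conflicting and at most λ increasing implicit transitions, and the list of nodes and arcs of the corresponding BRG. Numbers are in binary. The question is whether $G$ is non-blocking. ◇

Algorithms may assume that the input has this form, and all our reductions output the correct BRG. The class DP consists of the intersections of an NP language with a coNP language. Given 3-CNF formulas $\phi$ and $\psi$, it is DP-complete to decide whether $\phi$ is satisfiable and $\psi$ is not [13].

Theorem 1 of [1] states that an instance of NB(0, 0) is non-blocking if and only if the following condition holds.

> **(C)** Every node of $\mathcal B$ has a path to a node $q$ with $R_I(q)\cap\mathcal F\neq\emptyset$.

## III. Non-Blockingness Verification With Implicit Conflicts

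Throughout this section, no implicit transition is increasing. Hence implicit firings lead from final markings to final markings.

### A. Leads and saturated markings

Let $K$ be the set of conflicting implicit transitions. The restriction $y_K$ of a vector $y$ to $K$ is its *lead*. It records how far these transitions have run ahead of a basis marking. Let $X(M)$ be the set of leads of the vectors feasible at $M$.

**Definition 2.** The *saturation* $\hat y=\hat y_M(x)$ of $x\in\mathbb N^K$ at $M$ equals $x$ on $K$. On $T_I\setminus K$ it is defined, in topological order, by
$$\hat y(t)=\min_{p\in{}^\bullet t}\left\lfloor\frac{M(p)+\sum_{s\in T_I}Post(p,s)\hat y(s)}{Pre(p,t)}\right\rfloor.\tag{1}$$
We write $[M,x]=M+C_I\hat y_M(x)$. ◇

**Proposition 2.**

1. The saturation is non-decreasing in $x$. If $y$ is feasible at $M$ and $y_K\le x$, then $y\le\hat y_M(x)$.
2. $x\in X(M)$ if and only if $[M,x]\ge0$.
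3. If $y$ is feasible at $M$ and $y_K\le x\in X(M)$, then an implicit sequence with lead $x-y_K$ takes $M+C_Iy$ to $[M,x]$.

*Proof:* Part 1 follows from (1) by induction along the order.

In part 2, the "if" direction is immediate. Conversely, let $y$ be feasible with lead $x$. An input place of a transition in $T_I\setminus K$ has no other consumer, so it is non-negative in $[M,x]$ by (1). Every other place loses the same number of tokens under $y$ and $\hat y_M(x)$, and gains at least as many under the latter.

For part 3, apply Proposition 1(1) to $\hat y_M(x)-y$. ∎

For an arc $a=(q,(t,e),q')$, put $M_a=q+C_Ie-Pre(\cdot,t)$. Since $0\le M_a\le q'$, we have $0\in X(M_a)\subseteq X(q')$.

**Definition 3.** A *state* is a pair $(q,x)$, where $q$ is a basis marking and $x\in X(q)$. There is a *step* from $(q,x)$ to $(q',x')$ along $a=(q,(t,e),q')$ if
$$x'\in X(M_a)\quad\text{and}\quad x'\ge x-e_K.$$
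A state $(q,x)$ is *accepting* if $[q,z]\in\mathcal F$ for some $z\in X(q)$ with $z\ge x$. It is *winning* if zero or more steps lead from it to an accepting state. ◇

A step available from $(q,x)$ is also available from every state at $q$ with a smaller lead. Likewise, lowering the lead preserves acceptance. We refer to these two facts as *monotonicity*.

### B. Properties of leads

We first show that states capture non-blockingness exactly.

**Proposition 3.**

1. If there is a step from $(q,x)$ to $(q',x')$, then $[q',x']$ is reachable from $[q,x]$.
2. For $y$ feasible at a basis marking $q$, the marking $q+C_Iy$ is non-blocking if and only if $(q,y_K)$ is winning. Hence $G$ is non-blocking if and only if all states are winning.
3. Condition (C) holds if and only if all states $(q,0)$ are winning.

*Proof:* 1) Let the step use $a=(q,(t,e),q')$, and let $y'$ be feasible at $M_a$ with lead $x'$. Then $y=e+y'$ is an explanation of $t$ at $q$, and its lead $z$ satisfies $z\ge x$. By Proposition 2(3), $[q,x]$ can reach $[q,z]$.

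The vector $\hat y_q(z)-y\ge0$ involves only non-conflicting transitions, so $[q,z]$ still enables $t$. Firing $t$ gives $q'+C_I(\hat y_q(z)-e)$. The vector in parentheses is non-negative and has lead $x'$, so this marking can reach $[q',x']$.

2) The "if" direction follows from part 1 and Proposition 2(3).

For the converse, follow a firing sequence while maintaining a *representation* $(q,y)$ of the current marking $q+C_Iy$. An implicit firing increments $y$. When an explicit transition $t$ fires, $y$ is an explanation of $t$ at $q$. Choose an arc $a=(q,(t,e),q')$ with $e\le y$, and replace $(q,y)$ by $(q',y-e)$.

The vector $y-e$ is feasible at $M_a$. Thus the pairs $(q,y_K)$, taken at the start and after each explicit firing, form a sequence of steps. If the firing sequence ends in a final marking represented by $(q',y')$, then $[q',y'_K]$ is also final. The last state of the sequence is therefore accepting.

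3) Each arc from $q$ to $q'$ gives a step from $(q,0)$ to $(q',0)$. The state $(q,0)$ is accepting exactly when $R_I(q)$ meets $\mathcal F$. The claim follows by monotonicity. ∎

Next we describe $X(M)$ when $|K|\le2$.

**Proposition 4.** Let $K=\{\tau_1,\tau_2\}$, with $\tau_1$ earlier in the order, and put $I_M(j)=\{i\mid(i,j)\in X(M)\}$. Each $I_M(j)$ is a possibly empty interval computable in polynomial time. Moreover, $0\in I_M(0)$ and $I_M(j+1)\subseteq I_M(j)$.

If $K=\{\tau_1\}$, then $X(M)=[0,U(M)]$ for a number $U(M)$ computable in polynomial time.

*Proof:* By Proposition 2(2), $i\in I_M(j)$ if and only if $[M,(i,j)](p)\ge0$ for every place $p$. There are three cases.

- If $p$ is an input place of a transition in $T_I\setminus K$, the inequality always holds.
- If $p$ is an input place of $\tau_1$, its implicit producers precede $\tau_1$. Their saturation values do not depend on $i$, so the left side decreases with $i$.
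- Otherwise, consumption from $p$ does not depend on $i$, so the left side is non-decreasing in $i$.

Thus $I_M(j)$ is an intersection of half-lines, each found by binary search. The same argument applies when $|K|=1$.

For the inclusion, fire a vector with lead $(i,j+1)$ in topological order and stop just before the last firing of $\tau_2$. ∎

### C. Algorithm for one conflict

Let $|K|\le1$. If $K$ is empty, regard every lead and every $U(M)$ as $0$. By Proposition 2(3), a state $(q,x)$ is accepting exactly when $q$ belongs to
$$A=\{q\mid[q,U(q)]\in\mathcal F\}.$$
The least lead obtainable from $x$ along $a=(q,(t,e),q')$ is
$$f_a(x)=\max(x-e_K,0),\qquad\text{provided that }x-e_K\le U(M_a).$$
Otherwise no step exists, and we put $f_a(x)=\infty$. Let $\nu$ be the number of basis markings.

**Algorithm 1.**

1. Compute all $U(q)$, all $U(M_a)$ and $A$. If some node has no path to $A$, return "blocking".
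2. For each node $r$:
   - Set $d_0(r)=U(r)$, and $d_0(q)=\infty$ for $q\ne r$.
   - For $j=1,\dots,\nu$, let $d_j(q')$ be the minimum of $d_{j-1}(q')$ and all values $f_a(d_{j-1}(q))$, where $a$ is an arc from some $q$ to $q'$.
   - If $d_\nu=d_{\nu-1}$ and $d_\nu(q)=\infty$ for all $q\in A$, return "blocking".
3. Return "non-blocking".

**Theorem 1.** Algorithm 1 solves NB(1, 0) in polynomial time.

*Proof:* Step 1 is polynomial by Proposition 4. Step 2 consists of $\nu^2$ passes over the graph.

Step 1 tests (C), which is necessary by Proposition 3. Assume that (C) holds. By monotonicity, it remains to decide whether each $(r,U(r))$ is winning. The number $d_j(q)$ is the least lead with which this state can reach $q$ in at most $j$ steps. It is attained by *least steps*, which send $x$ to $f_a(x)$.

If $d_\nu=d_{\nu-1}$, the iteration has reached a fixed point. The nodes with finite values are then exactly those reachable by steps, so the test is correct.

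Otherwise, some state is reached by $\nu$ least steps and by no shorter sequence. This sequence visits a node twice. The two leads differ, since the sequence could otherwise be shortened. Least steps never increase the lead, so the intervening cycle contains an arc with $e_K>0$ and can be repeated by monotonicity. Repetition brings the lead to $0$. By (C) and Proposition 3(3), $(r,U(r))$ is winning. ∎

**Example 1.** Let $B\ge2$, $\alpha\in\{0,1\}$, $M_0=Bp_1+p_3$ and $\mathcal F=\{M\mid M(p_3)\le0\}$. The transitions are
$$\tau:p_1\to p_2,\qquad t_1:\alpha p_1+p_2\to(\alpha+1)p_1,\qquad t_2:p_1+p_3\to p_1.$$
With $T_I=\{\tau\}$, the BRG has two nodes, $M_0$ and $Bp_1$. It has a $t_1$-loop at each node and a $t_2$-arc from the first to the second. Condition (C) holds for both values of $\alpha$.

At $M_0$, the loop accepts leads up to $B-\alpha$, and the $t_2$-arc accepts leads up to $B-1$. Since $U(M_0)=B$, Algorithm 1 returns "blocking" exactly when $\alpha=1$.

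Every CI-BRG makes $\tau$ explicit and therefore contains the $B+1$ markings $(B-i)p_1+ip_2+p_3$. A minimax-BRG follows both minimal and maximal explanations [2]. It contains the same markings if $\tau$ is explicit. If $\tau$ is implicit, then $T_I=\{\tau\}$. The maximal explanation of $t_1$, followed by empty explanations, then produces those with $i<B-\alpha$. Each of these graphs thus has at least $B-1$ nodes, although the plant has size $O(\log B)$. ◇

### D. Two conflicts

With two conflicts, we show that any blocking missed by (C) has a short certificate.

**Theorem 2.** NB(2, 0) belongs to DP.

*Proof:* By Theorem 1, we may assume that $K=\{\tau_1,\tau_2\}$, in this order.

*Least steps.* Suppose that a step along $a=(q,(t,e),q')$ is available from $(q,x)$. By Proposition 4, there is a least resulting lead $f_a(x)=(x_1',x_2')$, given by
$$x_2'=\max(x_2-e(\tau_2),0),\qquad x_1'=\min\{i\in I_{M_a}(x_2')\mid i\ge x_1-e(\tau_1)\}.\tag{2}$$
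Its existence and value are computable in polynomial time. If $x_2=0$, then $x_1'=\max(x_1-e(\tau_1),0)$, because $I_{M_a}(0)$ is an interval containing $0$.

*Narrow states.* Call $(q,x)$ *narrow* if the leads $z\in X(q)$ with $z\ge x$ all have the same first coordinate, or all have the same second coordinate. The first case occurs exactly when $x_1=\max I_q(x_2)$. The second occurs exactly when $I_q(x_2+1)$ has no element $\ge x_1$.

In either case these leads have a greatest element $z^*$, found by binary search. The state is accepting exactly when $[q,z^*]\in\mathcal F$. Hence we can check in polynomial time that a state is narrow and non-accepting.

*Certificates.* A *certificate* is a nonempty set $S$ of narrow non-accepting states, at most one per node, with the following property. If $(q,x)\in S$, $a$ leads from $q$ to $q'$, and $f_a(x)$ exists, then $S$ contains a state $(q',x')$ with $x'\le f_a(x)$.

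The existence of a certificate is in NP. So is (C): guess suitable nodes, with a feasible vector reaching $\mathcal F$ from each. It therefore suffices to prove that $G$ is non-blocking exactly when (C) holds and no certificate exists.

Condition (C) is necessary by Proposition 3. If $S$ is a certificate, consider the states $(q,z)$ with $z\ge x$ for some $(q,x)\in S$. By monotonicity, they are closed under steps and none is accepting. Hence $G$ is blocking.

Conversely, suppose that $G$ is blocking and (C) holds. The reachability graph has a terminal strongly connected component $Z$ without a final marking. Let $S_Z$ be the set of states $(q,x)$ with $[q,x]\in Z$. By Propositions 1–3, $S_Z$ is nonempty, is closed under steps, and contains no winning state.

We claim that one of $\tau_1,\tau_2$ never fires in $Z$. Otherwise, some closed firing sequence $\sigma$ in $Z$ contains both. Repeat $\sigma$ and maintain a representation as in the proof of Proposition 3. There are finitely many representations, so some positive power of $\sigma$ returns a representation $(q,y)$ to itself.

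The arcs used form a closed path in $\mathcal B$. Their explanations sum to the implicit firing vector of that power, which is positive on both $\tau_1$ and $\tau_2$. This path carries steps from $(q,y_K)\in S_Z$ to itself. By monotonicity, it can be traversed indefinitely using least steps. By (2), these steps bring the second coordinate to $0$, and after that the first. Thus $(q,0)\in S_Z$, contradicting (C).

The claim and Proposition 2(3) show that all states of $S_Z$ are narrow. Let $j$ be the least second coordinate of a lead in $S_Z$. At each node where $S_Z$ has a state with second coordinate $j$, select the one with least first coordinate. A least step from a selected state stays in $S_Z$ and does not increase the second coordinate. Its result therefore dominates a selected state. The selected states form a certificate. ∎

## IV. Lower Bounds

### A. One increasing transition, or two conflicts

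Both reductions in this subsection use non-conflicting transitions to divide a token count.

**Proposition 5.** From 3-CNF formulas $\phi,\psi$ one can compute in polynomial time integers $B,J,\theta\ge1$ and $\beta\ge0$, and pairs $(m_i,r_i)$ with $0\le r_i<m_i$ and $m_i\mid B$, with the following property. Put
$$\Phi(x)=\sum_i\left\lfloor\frac{x+r_i}{m_i}\right\rfloor,\qquad g(x)=\Phi(x)-Jx+\beta.$$
Then $\phi$ is satisfiable if and only if $\max_{[0,B]}g\ge\theta$, and $\psi$ is unsatisfiable if and only if $\min_{[0,B]}g\ge1$.

*Proof:* Let the formulas have $n_\phi\ge1$ and $n_\psi\ge1$ clauses. Assign the first odd primes to their variables, and let $B$ be twice the product of these primes. An integer $x$ makes a variable true when its prime divides $x$. By the Chinese remainder theorem, every assignment occurs with each parity in $[0,B]$.

For even $x$, let $g(x)$ be $n_\psi$ plus the number of satisfied clauses of $\phi$. For odd $x$, let it be the number of falsified clauses of $\psi$. Both equivalences then hold with $\theta=n_\phi+n_\psi$.

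It remains to express $g$ in the required form. By listing the relevant residues for each clause, write $g$ as a sum of $J$ indicators $\mathbf 1_{m\mid x+r}$ with $1\le r\le m$. Each $m$ is twice a product of at most three of the primes. Hence $J$ and all moduli are polynomially bounded.

Hermite's identity $x=\sum_{j=0}^{m-1}\lfloor(x+j)/m\rfloor$ gives
$$x+\mathbf 1_{m\mid x+r}=\left\lfloor\frac{x+r}{m}\right\rfloor+\sum_{0\le j<m,\ j\ne r-1}\left\lfloor\frac{x+j}{m}\right\rfloor.$$
Add these $J$ equations. Replace every term $\lfloor(x+m)/m\rfloor$ by $\lfloor x/m\rfloor+1$, and let $\beta$ count the replacements. The result is $Jx+g(x)=\Phi(x)+\beta$. ∎

**Theorem 3.** NB(0, 1) is NP-hard, even when the net is conflict-free and its BRG has one node and one arc.

*Proof:* Apply Proposition 5 with $\psi=\phi$. Take $M_0=Bb_1+\sum_ir_ip_i$ and the implicit transitions
$$\tau_1:b_1\to c_1+\sum_ip_i,\qquad t_i:m_ip_i\to o.$$
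The only explicit transition is $Bc_1+\Phi(B)o\to Bb_1$. Its only explanation at $M_0$ fires $\tau_1$ exactly $B$ times and each $t_i$ exactly $B/m_i$ times. The resulting marking is $M_0$, so the BRG is a single loop. Every feasible vector lies below this explanation, so every reachable marking can return to $M_0$.

Declare $M$ final if $M(o)-JM(c_1)+\beta\ge\theta$. Among the implicit transitions, only $\tau_1$ is increasing. Over the reachable markings with $M(c_1)=x$, the maximum of the left side is $g(x)$. Thus the plant is non-blocking exactly when $\phi$ is satisfiable. ∎

**Theorem 4.** NB(2, 0) is DP-hard, even when the BRG has four nodes.

*Proof:* With the data of Proposition 5, take the implicit transitions
$$\tau_1:b+b_1\to c_1+\sum_ip_i,\qquad\tau_2:b+b_2\to c_2,\qquad t_i:m_ip_i\to o.$$
Add control places $s_0,s_\forall,s_\exists,s_r$ and the explicit transitions
$$s_0\to s_\forall,\qquad s_0\to s_\exists,\qquad s_\exists\to s_r+Bb,$$
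$$s_r+Bc_1+Bc_2+\Phi(B)o\ \to\ s_\exists+B(b+b_1+b_2).$$
The only conflicting implicit transitions are $\tau_1$ and $\tau_2$. Put $M_*=B(b+b_1+b_2)+\sum_ir_ip_i$ and $M_0=s_0+M_*$.

The first three explicit transitions need no implicit firings. At $s_r+M_*+Bb$, the last has exactly one explanation: $B$ firings of each of $\tau_1,\tau_2$, and $B/m_i$ firings of each $t_i$. It leads to $s_\exists+M_*$. The basis markings are therefore
$$s_0+M_*,\qquad s_\forall+M_*,\qquad s_\exists+M_*,\qquad s_r+M_*+Bb.$$

Let $V(M)=M(o)+JM(c_2)-JB+\beta$. Declare $M$ final if
$$V(M)\ge M(s_\forall)+\theta M(s_\exists)+(\Phi(B)+\beta+1)\bigl(M(s_0)+M(s_r)\bigr).$$
No implicit transition is increasing. Since $V\le\Phi(B)+\beta$ on reachable markings, none with control in $s_0$ or $s_r$ is final.

With control in $s_\forall$ or $s_\exists$, we have $M(c_1)+M(c_2)\le B$. Hence $V(M)\le g(M(c_1))$, with equality when no implicit transition is enabled. Every value $M(c_1)\in[0,B]$ occurs at such a marking. We now consider the control places in turn.

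- With control in $s_\forall$, only implicit transitions can fire. All these markings are non-blocking exactly when the dead ones are final, that is, when $\min g\ge1$.
- With control in $s_\exists$ or $s_r$, the control stays in these two places, and the net can always return to $s_\exists+M_*$. All these markings are non-blocking exactly when $\max g\ge\theta$.
- From $s_0$, the control can always move to $s_\forall$.

The plant is thus non-blocking exactly when $\phi$ is satisfiable and $\psi$ is not. ∎

### B. Three conflicts

The reduction has three stages. We evaluate a quantified Boolean formula with one register, store this register in the lead of two implicit transitions, and use a third to hide the computation from the BRG.

**Definition 4.** Let $H=2^n$. A *scanner* has finitely many control locations, including $s_0$ and $s_f$, and rules $\rho=(s,\text{test},\delta,s')$ with $\delta\in\{0,1\}$. A test is "true", "$x=0$", or "bit $j$ of $x$ is $\epsilon$", where $0\le j<n$ and $\epsilon\in\{0,1\}$.

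A *run* is a path $\rho_1\rho_2\cdots$ of rules starting at $s_0$, together with numbers $x_i\in[0,H-1]$ such that $x_i$ passes the test of $\rho_i$ and
$$0\le x_{i+1}-x_i\le\delta(\rho_i).$$
The scanner *accepts* if some run ends in $s_f$. ◇

**Proposition 6.** Given a formula $Q_{n-1}v_{n-1}\cdots Q_0v_0\,\phi$, with $Q_j\in\{\exists,\forall\}$ and $\phi$ in CNF, one can construct in polynomial time a scanner that accepts exactly when the formula is true.

*Proof:* Read bit $j$ of $x$ as the value of $v_j$. Call the truth value $1$ *decisive* for $\exists$, and $0$ decisive for $\forall$. The rules are as follows, with $\delta=0$ unless stated otherwise.

- From $s_0$, test $x=0$ and go to $E$.
- From $E$, evaluate $\phi$ literal by literal using bit tests and auxiliary locations. Go to $V_0^v$, where $v$ is the result.
- From $V_j^v$ with $j<n$, go to $V_{j+1}^v$ if $v$ is decisive for $Q_j$ or bit $j$ is $1$. Otherwise go to $S_j$.
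- From $S_j$, loop with $\delta=1$ if bit $j$ is $0$. Go to $E$ if it is $1$.

Put $s_f=V_n^1$.

A *$j$-block* is an interval $[i2^j,(i+1)2^j-1]$ inside $[0,H-1]$. Its *value* is the truth value of $Q_{j-1}v_{j-1}\cdots Q_0v_0\,\phi$ under the higher bits shared by its members. Suppose that the scanner is at $E$ and $x$ is the first member of a $j$-block. We claim that it can reach a location $V_j^v$, and that whenever it first does so, $x$ is still in the block and $v$ is the block's value.

This is clear for $j=0$. For a $(j+1)$-block, apply the induction hypothesis to its first half. If the result is decisive for $Q_j$, it is passed up and is the value of the whole block. Otherwise the scanner enters $S_j$. There $x$ advances by at most one at a time, and only while bit $j$ is $0$. The scanner can therefore leave $S_j$ exactly at the first member of the second half. By induction it computes the value of that half. This is the value of the whole block, and it is passed up because bit $j$ is now $1$.

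The locations $V_n^v$ have no outgoing rules, so the case $j=n$ proves the proposition. ∎

An explicit transition can subtract a fixed vector from a lead, but implicit transitions may then raise the lead freely. The next encoding preserves the register despite these increases.

**Proposition 7.** Given a scanner, one can compute in polynomial time an integer $D$, a set $\Lambda$ of linear forms $\ell(y)=\ell_1y_1+\ell_2y_2$ with positive integer coefficients, and, for each rule $\rho$, a vector $e_\rho\in\mathbb N^2$ and a nonempty *guard*
$$\Gamma_\rho=\{y\in\mathbb Z^2\mid \mathrm{lo}_{\rho,\ell}\le\ell(y)\le\mathrm{hi}_{\rho,\ell}\text{ for all }\ell\in\Lambda\},$$
with the following properties.

1. Every $y\in\Gamma_\rho$ satisfies $e_\rho\le y\le(D,D)$. Moreover, $\ell(e_\rho)\le\mathrm{lo}_{\rho,\ell}\le\mathrm{hi}_{\rho,\ell}\le\ell(D,D)$ for all $\ell$.
2. A path $\rho_1\rho_2\cdots$ from $s_0$ belongs to a run if and only if there are points $y^i\in\Gamma_{\rho_i}$ with $y^{i+1}\ge y^i-e_{\rho_i}$.

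Here the size of a scanner includes $n$ in unary.

*Proof:* Put $L=2H+2$ and $D=(L+1)H$. Introduce coordinates $(x,h)$ on $\mathbb Z^2$ by
$$y_1=H+Lx+h,\qquad y_2=D-(L-1)x-h.$$
This is a bijection of $\mathbb Z^2$, with inverse
$$x=y_1+y_2-H-D,\qquad -h=(L-1)y_1+Ly_2-(L-1)H-LD.$$
The functions $x$, $-h$ and $x-2^{j+1}h$, for $0\le j<n$, are therefore affine in $y$ with positive coefficients. Let $\Lambda$ consist of their linear parts.

Every guard imposes the *box* constraints $0\le x\le H-1$ and $0\le h\le H$. For the test "$x=0$", add that equation. For the test "bit $j$ is $\epsilon$", add
$$\epsilon2^j\le x-2^{j+1}h\le(\epsilon+1)2^j-1.$$
A number $x\in[0,H-1]$ passes a test exactly when some $h$ puts $(x,h)$ in the guard. For a bit test, the witness is $h=\lfloor x/2^{j+1}\rfloor$. In particular, every guard is nonempty.

Let $e_\rho=(H,\ H+\delta(L-1))$, where $\delta=\delta(\rho)$. In the box we have $H\le y_1\le D$ and $H+L-1\le y_2\le D$, so $e_\rho\le y\le(D,D)$. We may therefore intersect the allowed range of each $\ell$ with $[\ell(e_\rho),\ell(D,D)]$ without changing the guard. This proves part 1.

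For points $y,y'$ in the box, the condition $y'\ge y-e_\rho$ reads
$$L(x'-x)+(h'-h)\ge-H,\qquad(L-1)(x'-x-\delta)+(h'-h)\le H.$$
We have $|h'-h|\le H$ and $L-1>2H$. Thus the first inequality is equivalent to $x'\ge x$, and the second to $x'\le x+\delta$, whatever $h$ and $h'$ are. This proves part 2. ∎

We can now prove the main lower bound.

**Theorem 5.** NB(κ, λ) is PSPACE-complete for all κ ≥ 3 and λ ≥ 0. Hardness holds for deadlock-free nets with $|T_I|=3$ and $\mathbf w^TC_I=0$.

*Proof:* By Proposition 1 and the bound following it, every reachable marking has bit length polynomial in the input. Reachability between such markings is decidable in polynomial space by Savitch's theorem. Hence so is non-blockingness.

For hardness, start from a quantified Boolean formula, whose truth is PSPACE-complete to decide [8]. Apply Propositions 6 and 7. For every location $s$, add a *restart* rule from $s$ to $s_0$, with $e_\rho=(D,D)$ and $\mathrm{lo}_{\rho,\ell}=\mathrm{hi}_{\rho,\ell}=\ell(D,D)$. Put $W=\max_\ell\ell(D,D)$.

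*The net.* There is one place for each location. The other places are $b_1,b_2,b_3,c_1,c_2$, and $p_\ell,\bar p_\ell$ for $\ell\in\Lambda$. For $y\in[0,D]^2$ and $z\in\{0,1\}$, define
$$M(s,y,z)=s+\sum_{i=1}^2\bigl(y_ic_i+(D-y_i)b_i\bigr)+(1-z)b_3+\sum_\ell\Bigl(\bigl(\ell(y)+(1-z)W\bigr)p_\ell+\bigl(W-\ell(y)\bigr)\bar p_\ell\Bigr).$$
Let $M_0=M(s_0,0,0)$ and $\mathcal F=\{M\mid M(s_f)\ge1\}$. The implicit transitions are
$$\tau_i:\ b_i+\sum_\ell\ell_i\bar p_\ell\to c_i+\sum_\ell\ell_ip_\ell\quad(i=1,2),\qquad\tau_3:\ b_3+\sum_\ell Wp_\ell\to0.$$
They induce an acyclic subnet and do not touch $s_f$. At $M(s,y,z)$, the transition $\tau_i$ with $i\le2$ is enabled exactly when $y_i<D$, and it increments $y_i$. The transition $\tau_3$ is enabled exactly when $z=0$, and it sets $z=1$.

Each rule $\rho$ from $s$ to $s'$, with $e=e_\rho$, gives an explicit transition $t_\rho$ defined by
$$Pre(\cdot,t_\rho)=s+e_1c_1+e_2c_2+\sum_\ell\bigl(\mathrm{lo}_{\rho,\ell}\,p_\ell+(W-\mathrm{hi}_{\rho,\ell})\bar p_\ell\bigr),$$
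$$Post(\cdot,t_\rho)=s'+e_1b_1+e_2b_2+\sum_\ell\bigl((\mathrm{lo}_{\rho,\ell}-\ell(e))p_\ell+(W-\mathrm{hi}_{\rho,\ell}+\ell(e))\bar p_\ell\bigr).$$
All weights are non-negative. This transition is enabled at $M(s,y,z)$ exactly when
$$y\ge e\quad\text{and}\quad\mathrm{lo}_{\rho,\ell}-(1-z)W\le\ell(y)\le\mathrm{hi}_{\rho,\ell}\ \text{ for all }\ell.\tag{3}$$
Firing it gives $M(s',y-e,z)$.

*The BRG.* The vectors feasible at $M(s,0,0)$ are the pairs $(y,z)\in[0,D]^2\times\{0,1\}$. For a rule leaving $s$, the pair $(e,0)$ satisfies (3), and every solution dominates it. It is therefore the unique minimal explanation, and it leads to $M(s',0,0)$.

Hence the BRG is the graph of locations and rules, restricted to the part accessible from $s_0$. It can be written down in polynomial time. Every reachable marking has the form $M(s,y,z)$, so the net is bounded.

*Correctness.* From any reachable marking, the net can raise $y$ to $(D,D)$, fire $\tau_3$ if $z=0$, and restart. This leads to $M^*=M(s_0,0,1)$. Thus the net is deadlock-free, and it is non-blocking exactly when $M^*$ can reach $\mathcal F$.

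From $M^*$, the value $z=1$ is permanent. A restart returns to $M^*$, so restarts can be omitted from a sequence reaching $\mathcal F$. For every other rule, (3) with $z=1$ says exactly that $y\in\Gamma_\rho$. Between explicit firings, $y$ can be raised arbitrarily within $[0,D]^2$.

By Proposition 7, the restart-free sequences of explicit firings from $M^*$ are therefore exactly the rule sequences of scanner runs. By Proposition 6, one of them marks $s_f$ exactly when the formula is true. ∎

**Corollary 1.** Unless P = NP, NB(κ, λ) is solvable in polynomial time if and only if κ ≤ 1 and λ = 0.

*Proof:* Sufficiency is Theorem 1. Every other case contains NB(0, 1) or NB(2, 0), and both are NP-hard by Theorems 3 and 4. ∎

**Discussion 1.** The reachability set in Theorem 5 is known explicitly. It consists of all $M(s,y,z)$ with $s$ accessible in the graph of rules. The difficulty lies entirely in deciding which of these markings can reach which others. In particular, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, no polynomial-time procedure with access to an integer programming solver handles three implicit conflicts.

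Large token counts are essential in Theorems 4 and 5 when no implicit transition is increasing. Suppose that no place ever holds more than $b$ tokens. In topological order, all input tokens of a transition are present before its first firing, so every entry of a lead is at most $b$. There are then at most $\nu(b+1)^\kappa$ states. For fixed κ, Proposition 3 solves NB(κ, 0) in time polynomial in $b$ and the input size. □

## V. Conclusion

We have located the limit of polynomial-time non-blockingness verification from a given BRG, measured by the numbers of conflicting and increasing implicit transitions. The results concern bounded plants with one linear constraint and binary numbers. Without increasing implicit transitions, one conflict can be handled in polynomial time, two make the problem DP-complete, and three make it PSPACE-complete. A single increasing implicit transition already causes NP-hardness. For κ ≤ 2 and λ ≥ 1 the problem is NP-hard and lies in PSPACE, and its exact complexity remains to be determined.

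## References

[1] C. Gu, Z. Ma, Z. Li and A. Giua. Non-blockingness verification of bounded Petri nets using basis reachability graphs. *IEEE Control Systems Letters*, 2021, doi:10.1109/LCSYS.2021.3087937. Extended version: arXiv:2103.02475.

[2] C. Gu, Z. Ma, Z. Li and A. Giua. Verification of nonblockingness in bounded Petri nets with minimax basis reachability graphs. arXiv:2003.14204.

[3] M. P. Cabasino, A. Giua and C. Seatzu. Fault detection for discrete event systems using Petri nets with unobservable transitions. *Automatica*, 46(9), 2010.

[4] Z. Ma, Y. Tong, Z. Li and A. Giua. Basis marking representation of Petri net reachability spaces and its application to the reachability problem. *IEEE Transactions on Automatic Control*, 62(3), 2017.

[5] T. Murata. Petri nets: Properties, analysis and applications. *Proceedings of the IEEE*, 77(4), 1989.

[6] A. Cheng, J. Esparza and J. Palsberg. Complexity results for 1-safe nets. *Theoretical Computer Science*, 147:117–136, 1995.

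[7] T. Masopust. Complexity of verifying nonblockingness in modular supervisory control. arXiv:1703.05011.

[8] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1973.

[9] F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. *Proc. APPROX*, 2009.

[10] J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *International Journal of Foundations of Computer Science*, 2(1), 1991.

[11] S. Göller and M. Lohrey. Branching-time model checking of one-counter processes. arXiv:0909.1102.

[12] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109.

[13] C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *Journal of Computer and System Sciences*, 28(2), 1984.
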